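# Perfect Perception in the Gray–Wyner Problem: Reliability and the Galois Conjugates of the Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lossy Gray–Wyner problem when every reproduced symbol must have exactly the distribution of the corresponding source symbol. For finite-alphabet memoryless sources and positive distortion levels, we determine the rates at which deterministic codes attain any prescribed positive excess-distortion exponent, including the case of guaranteed distortion. The answer is single-letter, and it depends on the algebraic relations among the source probabilities: a code must also have perfect perception for every Galois conjugate of the source that is a probability distribution. The optimal rate can therefore be a nowhere continuous function of the source. Common randomness that is uniform on a finite set never helps, whereas a suitably biased seed at the encoder removes the effect. We also determine the precision at which the effect appears. For almost every source on $m$ letters, derandomization is free if the perception tolerance at blocklength $n$ is at least $2^{-c_1n^m}$, and costs as much as exact perception if it is at most $2^{-c_2n^m}$, where $c_1,c_2$ depend on the source.

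## I. Introduction

Rate-distortion-perception (RDP) theory, introduced by Blau and Michaeli [1], requires a lossy reproduction to resemble its source in distribution. A basic issue is how much randomness this takes. For per-symbol perception constraints, Chen *et al.* [2] equalized the output marginals by a random circular shift and then simulated the shift from a few source symbols. Under mild assumptions, they showed that deterministic codes suffice for imperfect perception and that private randomness suffices for perfect perception. Hamdi, Wagner and Gündüz [3] showed that, below the source entropy, encoder randomness is also useless when the perception error need only vanish. A recent overview is [4].

Yang, Zhang, Yuan and Zhou [5] extended the shift construction to the Gray–Wyner network [6], in which two correlated sources are described by one common and two private messages. For imperfect perception, they found that the rate region does not depend on the available randomness. These results concern expected distortion. Without perception constraints, more is known: Marton [7] found the optimal exponent of the excess-distortion probability for one source, and Zhou, Tan and Motani [8] found it for the Gray–Wyner network.

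The seed in [5] is uniform on a finite set, and it is removed by an approximate simulation. This suggests a question. *If perception must be perfect and the distortion must be met with high reliability, is such a seed needed, and is it enough?*

We show that it is never needed and sometimes not enough. With a uniform seed, each output probability is a polynomial with rational coefficients in the source probabilities. Perfect perception is thus an algebraic identity, which transfers to every conjugate of the source. A reliable code must serve source sequences whose type is near a conjugate, and it must serve them with perfect perception. A second algebraic obstruction can forbid certain reproduction letters.

Our main task is to prove that there are no further obstructions. This gives the exact region for all finite-alphabet memoryless sources and positive distortion levels (Theorem 1). We then determine the region for arbitrary seeds and, for almost every source, the perception tolerance at which deterministic codes pass from one region to the other (Theorem 2). To our knowledge, these results are new even for a single source.

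Arithmetic effects are known in other problems, such as the bounded-time simulation of dice by coins [9] and the degrees of freedom of interference channels [10]. Our proofs use the circular shift of [2], [5], type covering as in [8], [11], and elementary ideas from Bernoulli factories [12], [13].

## II. Problem Formulation and Definitions

### Notation

Both $\log$ and $\exp$ are to base 2, and $H_b$ is the binary entropy function. The distributions on a finite set $\mathcal A$ form the set $\mathcal P(\mathcal A)$, with the $\ell_1$ norm $\|\cdot\|$, and $e_a$ is the point mass at $a$. The type class of an $n$-type $\tau$ is $\mathcal T_\tau$. We write $q^\kappa=\prod_z q(z)^{\kappa(z)}$, so that $q^{n\tau}$ is the probability of one sequence in $\mathcal T_\tau$. The circular shift by $k$ positions is $\pi_k$. Vector inequalities are coordinatewise, and a scalar added to a vector is added to every coordinate.

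### A. Problem Formulation

The pairs $Z_t=(X_t,Y_t)$ are i.i.d. with distribution $P$. Its support $\mathcal Z$ has finite size $m\ge2$. The supports $\mathcal X,\mathcal Y$ of the marginals also serve as reproduction alphabets. The distortion measures $\Delta_1,\Delta_2$ take values in $[0,\Delta_{\max}]$ and satisfy $\Delta_i(a,a)=0$. The distortion levels $D_1,D_2>0$ are fixed. These assumptions hold throughout.

### B. Definitions

**Definition 1.** An $(n,M_0,M_1,M_2,\dagger)$-code consists of a finite-valued seed $K$ independent of $Z^n$, encoders $S_i=f_i(Z^n,K)\in\{1,\dots,M_i\}$ for $i=0,1,2$, and decoders
$$\hat X^n=\phi_1(S_0,S_1,K),\qquad \hat Y^n=\phi_2(S_0,S_2,K).$$
The seed is constant if $\dagger=\mathrm{nr}$, uniform on a finite set of any size if $\dagger=\mathrm{ur}$, and arbitrarily distributed if $\dagger=\mathrm{ar}$.

The class $\mathrm{ur}$ covers the random shift of [5], and any fixed number of common or private fair bits. The excess-distortion probability of a code is
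$$\mathrm P_{\mathrm e}=\Pr\Big\{\sum_{t}\Delta_1(X_t,\hat X_t)>nD_1\ \text{ or }\ \sum_t\Delta_2(Y_t,\hat Y_t)>nD_2\Big\}.$$

**Definition 2.** Let $E\in(0,\infty]$, and let $\varepsilon=(\varepsilon_n)$ be a nonnegative sequence. The region $\mathcal R_\dagger(E,\varepsilon)$ is the closure of the set of triples $(R_0,R_1,R_2)$ for which some sequence of $(n,M_0,M_1,M_2,\dagger)$-codes satisfies
$$\limsup_{n}\tfrac1n\log M_i\le R_i,\qquad \liminf_n-\tfrac1n\log \mathrm P_{\mathrm e}\ge E,$$
and, for all large $n$ and all $t\le n$,
$$\|P_{\hat X_t}-P_X\|\le\varepsilon_n,\qquad \|P_{\hat Y_t}-P_Y\|\le\varepsilon_n .$$
Perfect perception is the case $\varepsilon=0$.

## III. Main Results

### A. Preliminaries

A *test channel* $V$ is a conditional distribution of $(W,\hat X,\hat Y)$ given $Z$, with $W$ finite-valued. For $Q\in\mathcal P(\mathcal Z)$, evaluate under $QV$ the vector
$$\Gamma(Q,V)=\big(I(Z;W),\,I(X;\hat X|W),\,I(Y;\hat Y|W),\,\mathsf E\Delta_1(X,\hat X),\,\mathsf E\Delta_2(Y,\hat Y)\big).$$
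Time sharing among test channels, with the time-sharing variable included in $W$, averages both $\Gamma$ and the output marginals.

For closed sets $\mathcal O_1\subseteq\mathcal P(\mathcal X)$ and $\mathcal O_2\subseteq\mathcal P(\mathcal Y)$, let $\mathcal G(Q,\mathcal O_1,\mathcal O_2)$ be the set of rate triples for which some $V$ satisfies
$$\Gamma(Q,V)\le(R_0,R_1,R_2,D_1,D_2),\qquad (QV)_{\hat X}\in\mathcal O_1,\qquad (QV)_{\hat Y}\in\mathcal O_2 .$$
By the support lemma [11], we may take $|\mathcal W|\le m|\mathcal X||\mathcal Y|+3$ without changing $\Gamma$ or the marginals. Hence $\mathcal G$ is closed. The ordinary Gray–Wyner region and the region of [5] evaluated at perfect perception are
$$\mathcal R_{\rm RD}(Q)=\mathcal G(Q,\mathcal P(\mathcal X),\mathcal P(\mathcal Y)),\qquad \mathcal R_{\rm RDP}(Q)=\mathcal G(Q,\{Q_X\},\{Q_Y\}).$$

In the next definition, polynomials have rational coefficients and variables $(q(z))_{z\in\mathcal Z}$. Let $\mathcal Z_a$ be the set of pairs in $\mathcal Z$ with first component $a$, and put $q_X(a)=\sum_{z\in\mathcal Z_a}q(z)$.

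**Definition 3.** A distribution $Q\in\mathcal P(\mathcal Z)$ is a *conjugate* of $P$ if every polynomial that vanishes at $P$ vanishes at $Q$. A letter $a\in\mathcal X$ is *available at* $Q$ if there are polynomials $g$ and $h_z$ such that $g$ has nonnegative coefficients and
$$g(Q)>0,\qquad g(P)=\sum_{z\in\mathcal Z_a}P(z)h_z(P).\tag{1}$$
Let $\mathcal O_1(Q)=\{Q_X\}$ if $Q$ is a conjugate of $P$. Otherwise, let $\mathcal O_1(Q)$ consist of all distributions on the letters available at $Q$. Define $\mathcal O_2(Q)$ in the same way for $\mathcal Y$.

Every letter with $Q_X(a)>0$ is available, as $g=q_X(a)$ shows. Thus $\mathcal O_1(Q)$ is closed and convex, and it contains $Q_X$.

Only Theorem 2(ii) needs the following assumption. The *size* $s(f)$ of a nonzero integer polynomial is its degree plus the logarithm of the sum of the absolute values of its coefficients. We put $s(0)=0$.

**Assumption 1.** There is a constant $C_1$ such that $|f(P)|\ge\exp(-C_1s(f)^m)$ for every nonzero integer polynomial $f$ in the first $m-1$ coordinates.

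This inequality holds at Lebesgue-almost every point of $\mathbb R^{m-1}$, with a constant depending on the point. That is a theorem of Nesterenko [14] for $m=2$ and of Mikhailov [15] in general.

### B. Results and Discussions

**Theorem 1.** For every $E\in(0,\infty]$,
$$\mathcal R_{\rm nr}(E,0)=\mathcal R_{\rm ur}(E,0)=\bigcap_{Q:\,D(Q\|P)<E}\mathcal G\big(Q,\mathcal O_1(Q),\mathcal O_2(Q)\big).\tag{2}$$
For $E=\infty$, the codes can be chosen with $\mathrm P_{\mathrm e}=0$.

The region (2) lies between
$$\mathcal R^-(E)=\bigcap_{D(Q\|P)<E}\mathcal R_{\rm RDP}(Q)\qquad\text{and}\qquad \mathcal R^+(E)=\mathcal R_{\rm RDP}(P)\cap\bigcap_{D(Q\|P)<E}\mathcal R_{\rm RD}(Q).$$

**Theorem 2.** Let $E\in(0,\infty]$ and $\varepsilon_n\to0$.

(i) We have $\mathcal R_{\rm ar}(E,\varepsilon)=\mathcal R_{\rm ar}(E,0)=\mathcal R^+(E)$. The decoders need not know the seed.

(ii) Under Assumption 1, there are constants $c_1,c_2>0$, depending only on $P$, such that
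$$\mathcal R_{\rm nr}(E,\varepsilon)=\begin{cases}\mathcal R^+(E)&\text{if }\varepsilon_n\ge\exp(-c_1n^m)\text{ for all large }n,\\[2pt] \mathcal R^-(E)&\text{if }\varepsilon_n\le\exp(-c_2n^m)\text{ for all large }n.\end{cases}$$

Section IV proves achievability in Theorem 1. Appendix A gives the converse, and Appendix B proves Theorem 2. Three remarks are in order.

First, (2) simplifies in the following cases.

- If $P$ is rational, it is its own only conjugate and all letters are available. The region is $\mathcal R^+(E)$.
- If $P$ has algebraic entries, then $\mathbb Q[P]$ is a field. We can take $g=1$ in (1), so all letters are available. The conjugates are the finitely many Galois conjugates $\sigma(P)$ that are probability vectors. Each one with $D(\sigma(P)\|P)<E$ adds the constraint $\mathcal R_{\rm RDP}(\sigma(P))$ to $\mathcal R^+(E)$.
- If $m-1$ entries of $P$ are algebraically independent, as they are for almost every $P$, then every $Q$ is a conjugate. The region is $\mathcal R^-(E)$.

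Second, these regions really differ. Let $U_s=(s/2,1-s,s/2)$ on $\{-1,0,1\}$, and put
$$r(s)=\min\{I(X;\hat X):\ X\sim U_s,\ \hat X\sim U_s,\ \mathsf E(X-\hat X)^2\le1\}.$$
Appendix C shows that $r$ vanishes on $[0,\frac12]$ and increases strictly on $[\frac12,1]$ to $r(1)=1-H_b(\frac14)$. It also proves the following.

**Corollary 1.** Take squared-error distortion, $D_1=D_2=1$, and the region $\mathcal R_{\rm nr}(\infty,0)$.

(a) Let $X\sim U_s$ with $0<s<1$, and let $Y$ be constant. The least $R_1$ with $(0,R_1,0)$ in the region is $r(s^*)$. Here $s^*$ is the largest root in $[0,1]$ of the minimal polynomial of $s$ if $s$ is algebraic, and $s^*=1$ otherwise.

(b) Let $X$ be uniform on $\{-1,0,1\}$. Let $Y=X$ with probability $\theta\in(0,1)$, and let $Y$ be an independent uniform letter otherwise. For transcendental $\theta$, the least sum rate is $2r(2/3)$. For rational $\theta$ it is strictly smaller, and it tends to $r(2/3)$ as $\theta\to1$ through the rationals.

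The rate in (a) is nowhere continuous in $s$. For $s<\frac12$, it is $0$ at rational points and about $0.189$ bits at transcendental points, while at $s=(2-\sqrt2)/4$ it lies strictly between these values. For transcendental $s>\frac12$, there is a loss at every $E>0$, because $U_{s'}$ is a conjugate for $s'$ just above $s$. In (b), both marginals are rational, yet a transcendental correlation eliminates the entire sum-rate gain of the common message.

Third, Theorem 2(ii) shows that, for almost every known source, the loss arises only at extremely small tolerances. It also arises, for all seeds, if the source is not known exactly. Suppose perception must be perfect on a nonempty open set of source distributions. By polynomial identity it is then perfect for every $Q$, and Appendix A confines the rates to $\mathcal R^-(E)$. Section IV achieves this region using only the simulators $X_1$ and $Y_1$.

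## IV. Achievability Proof of Theorem 1

We first construct a function of a few source symbols whose law is exactly $P_X$ under $P$ and is nearly a desired output marginal under every relevant $Q$. We then construct a good block code in which every reproduced symbol has the same law as this function. Statements about $\mathcal X$ apply equally to $\mathcal Y$.

### A. Exact Source Simulation

A *simulator* $\omega$ is an $\mathcal X$-valued function of finitely many source symbols and an independent seed that is uniform on a finite set. Let $F_\omega(Q)$ be its law when the symbols are i.i.d. $Q$. Each coordinate of $F_\omega$ is a homogeneous polynomial with nonnegative rational coefficients. We call $\omega$ *exact* if $F_\omega(P)=P_X$, and *deterministic* if it uses no seed. For example, $\omega=X_1$ is both.

**Lemma 1.** (a) If $\omega$ is exact, then $F_\omega(Q)\in\mathcal O_1(Q)$ for every $Q$.

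(b) If $Q$ is not a point mass, the laws $F_\omega(Q)$ of exact deterministic simulators are dense in $\mathcal O_1(Q)$.

*Proof.* (a) The polynomial $F_\omega(q)(a)-q_X(a)$ vanishes at $P$, and hence at every conjugate. If $F_\omega(Q)(a)>0$, then (1) holds with $g=F_\omega(\cdot)(a)$ and $h_z=1$.

(b) If $Q$ is a conjugate, use $X_1$. Assume it is not, and fix a letter $a$ available at $Q$.

Every polynomial $f$ has a rational-valued unbiased estimator $\hat f$ based on finitely many fresh samples: replace each monomial by a product of indicators at distinct samples. If $f$ has nonnegative coefficients, then $\hat f\ge0$. A uniform seed can implement any finite collection of rational conditional distributions.

*Step 1: making $a$ possible.* We find an exact simulator with $F_\omega(Q)(a)>0$. If $Q_X(a)>0$, use $X_1$. Otherwise, choose $b$ with $Q_X(b)>0$, take $g,h_z$ from (1), and draw the output from
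$$\tfrac12(e_{X_1}+e_{X_2})+\lambda\,\mathbf 1\{X_1=b\}\Big(\hat g-\sum_{z\in\mathcal Z_a}\mathbf 1\{Z_2=z\}\hat h_z\Big)(e_a-e_b).$$
For small rational $\lambda>0$, this is a probability vector. Indeed, mass is removed from $b$ only when $X_1=b$. Since $\hat g\ge0$, mass is removed from $a$ only when $X_2=a$. The output law is
$$q_X+\lambda q_X(b)\Big(g(q)-\sum_{z\in\mathcal Z_a}q(z)h_z(q)\Big)(e_a-e_b).$$
At $P$ it equals $P_X$. At $Q$ it gives $a$ the mass $\lambda Q_X(b)g(Q)>0$.

*Step 2: making $a$ likely.* As $Q$ is not a conjugate, some polynomial satisfies $f(P)=0<f(Q)$. For small rational $\lambda>0$, toss a coin with conditional heads probability $(1+\lambda\hat f)/2$. This coin is fair under $P$. Under $Q$, it has heads probability $(1+\gamma)/2$ for some $\gamma\in(0,1)$.

We use the coin in a tournament, a device similar to the distribution-preserving tournament sampling of [16]. Run an exact simulator twice, independently of each other and of the coin. If exactly one output is $a$, return $a$ on heads and the other output on tails. In all other cases, return the first output.

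Under $P$, by symmetry, the result has the law of a uniformly chosen one of the two outputs. So the new simulator is exact. Under $Q$, the probability $u$ of $a$ becomes
$$u^2+u(1-u)(1+\gamma)=u+\gamma u(1-u).$$
Starting from Step 1, finitely many rounds bring $u$ arbitrarily close to 1. Mixing the resulting simulators over the available letters, with rational weights, approximates any element of $\mathcal O_1(Q)$ and preserves exactness.

*Step 3: removing the seed.* Suppose the seed of $\omega$ is uniform on $L$ values. We use von Neumann's method [12] with a fallback that preserves exactness. Choose distinct $z,z'$ in the support of $Q$, and read $\ell$ fresh blocks of $L$ samples. Call a block *good* if it contains one $z$ and $L-1$ copies of $z'$.

If a good block exists, use the position of $z$ in the first one as the seed. This position is uniform under every i.i.d. law. If no block is good, output the first component of a fresh sample. The new simulator is deterministic and has law
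$$\beta(q)F_\omega(q)+(1-\beta(q))\,q_X,$$
where $\beta(q)$ is the probability that a good block exists. It is exact, and $\beta(Q)\to1$ as $\ell\to\infty$. ∎

### B. One Simulator for All Types

Fix a nonnegative vector $v=(v_0,\dots,v_4)$, a compact set $\mathcal B\subseteq\mathcal P(\mathcal Z)$ containing $P$, and $\delta\in(0,1/6)$. A test channel $V$ and deterministic simulators $\omega_1,\omega_2$ for $\mathcal X,\mathcal Y$ form a *$\delta$-fit at $Q$* if
$$\Gamma(Q,V)<v+\delta,\qquad\|F_{\omega_1}(Q)-(QV)_{\hat X}\|<\delta,\qquad\|F_{\omega_2}(Q)-(QV)_{\hat Y}\|<\delta .$$

**Lemma 2.** Suppose a $\delta/2$-fit is given at each point of $\mathcal B$. Then there are deterministic simulators $\omega_1,\omega_2$, and test channels $(V_Q)_{Q\in\mathcal B}$ with a common finite alphabet $\mathcal W$, such that $(V_Q,\omega_1,\omega_2)$ is a $\delta$-fit at every $Q\in\mathcal B$. Moreover:

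(a) If all the given simulators are exact, so are $\omega_1$ and $\omega_2$.

(b) If those given at $P$ are exact, then $\|F_{\omega_1}(P)-P_X\|\le\delta$ and $\|F_{\omega_2}(P)-P_Y\|\le\delta$.

*Proof.* By continuity, the fit given at $Q'$ remains a $\delta/2$-fit on an open neighborhood of $Q'$. Delete $P$ from this neighborhood if $Q'\ne P$. Take a finite subcover $\mathcal U_1,\dots,\mathcal U_J$ of $\mathcal B$. By compactness, there is $\rho>0$ such that each ball of radius $2\rho$ centered in $\mathcal B$ lies in some $\mathcal U_j$.

Compute the empirical distribution of $\ell$ samples. Select the least $j$ for which $\mathcal U_j$ contains the $\rho$-ball around it, or $j=1$ if there is none. Let $p_j(Q)$ be the probability of selecting $j$ under $Q$.

If $Q\in\mathcal B$ and the empirical distribution is at distance less than $\rho$ from $Q$, the selected set contains $Q$. Put $\Lambda=\max\{2,\log m,\Delta_{\max}\}$. For large $\ell$, Chebyshev's inequality gives
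$$\sum_{j:\,Q\notin\mathcal U_j}p_j(Q)\le\frac{\delta}{2\Lambda}\qquad\text{for all }Q\in\mathcal B.\tag{3}$$

Let $\omega_i$ run the corresponding simulator of the selected fit on fresh samples. Let $V_Q$ time-share the $J$ test channels with weights $p_j(Q)$. The simulator laws, the output marginals and $\Gamma$ are then averages with the same weights. The indices in (3) contribute at most $\delta/2$ to each required inequality, so we obtain a $\delta$-fit.

Claim (a) holds because a mixture of copies of $P_X$ is $P_X$. Claim (b) follows from (3), since only the neighborhood chosen at $P$ contains $P$. ∎

### C. Codes with Prescribed Output Counts

Fix test channels $(V_Q)$ as in Lemma 2. A *table* for $\mathcal X$ is a family of nonnegative integers $\nu(\tau,a)$, indexed by $n$-types and letters, with $\sum_a\nu(\tau,a)=|\mathcal T_\tau|$. It is *matched* if
$$\Big\|\frac{\nu(\tau,\cdot)}{|\mathcal T_\tau|}-(\tau V_\tau)_{\hat X}\Big\|\le4\delta\qquad\text{for all $n$-types }\tau\in\mathcal B .$$
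Put $\xi(\delta)=2\delta+H_b(3\delta)+3\delta(\Delta_{\max}+\log|\mathcal X||\mathcal Y|)$.

**Lemma 3.** For every sufficiently large prime $n$ and all matched tables for $\mathcal X$ and $\mathcal Y$, there is a deterministic code with the following properties.

(a) Its rates are at most $v_i+\xi(\delta)$, for $i=0,1,2$.

(b) Every sequence with type in $\mathcal B$ has per-symbol distortions at most $v_3+\xi(\delta)$ and $v_4+\xi(\delta)$.

(c) For all $t,\tau,a$, exactly $\nu(\tau,a)$ sequences in $\mathcal T_\tau$ have $\hat x_t=a$. The same holds for $\hat y_t$ and its table.

The message sets and decoders do not depend on the tables.

*Proof.*

*1) Codebook Generation.* For each $n$-type $\tau\in\mathcal B$, round $\tau V_\tau$ to a joint $n$-type with $Z$-marginal $\tau$. This changes $\Gamma$ and the output marginals by $o(1)$, uniformly in $\tau$.

By type covering, there are $\exp(n(I(Z;W)+o(1)))$ words $w^n$ such that each $z^n\in\mathcal T_\tau$ has the prescribed joint type with one of them. For each such $w^n$, there are $\exp(n(I(X;\hat X|W)+o(1)))$ words $\tilde x^n$ that cover the conditional type class of $X$ given $w^n$ in the same sense. Construct words $\tilde y^n$ likewise.

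These coverings follow by random selection. A uniform word from the relevant type class covers a given sequence with probability at least $n^{-O(1)}\exp(-nI)$, where $I$ is the relevant mutual information, and there are at most $m^n$ sequences to cover.

*2) Coding Scheme.* Let $\tau$ be any $n$-type other than a point mass. Since $n$ is prime, $\mathcal T_\tau$ splits into $N=|\mathcal T_\tau|/n$ shift orbits of size $n$. Fix a representative of each orbit.

List $\nu(\tau,a)$ copies of each letter $a$ in sorted order, and deal them cyclically to the orbits. Each orbit receives $n$ letters, including $\lfloor\nu(\tau,a)/N\rfloor$ or $\lceil\nu(\tau,a)/N\rceil$ copies of $a$. If instead $\tau$ is a point mass, its row equals $e_a$ for some $a$, and its single orbit receives $n$ copies of $a$.

Arrange the letters of each orbit into a word $u^n$. If $\tau\notin\mathcal B$, sort them. If $\tau\in\mathcal B$, choose the arrangement nearest in Hamming distance to the codeword $\tilde x^n$ of the representative. In that case the two compositions differ by at most $4\delta+o(1)$ in norm, so $u^n$ and $\tilde x^n$ differ in at most $3\delta n$ positions.

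Suppose the source sequence is the shift by $k$ of its representative. The common message carries $\tau$ and $k$, and also the index of $w^n$ if $\tau\in\mathcal B$. If $\tau\in\mathcal B$, the first private message carries the index of $\tilde x^n$ and the changes that produce $u^n$. Otherwise, it carries the composition of $u^n$. The first decoder outputs $\pi_k(u^n)$. The second branch works in the same way.

*3) Rate and Distortion Analysis.* Types, shifts and compositions take $O(\log n)$ bits. The changes take at most $n(H_b(3\delta)+3\delta\log|\mathcal X|)$ bits and add at most $3\delta\Delta_{\max}$ to the per-symbol distortion. Shifting both words preserves distortion. This proves (a) and (b).

*4) Perception Analysis.* As $k$ ranges over the $n$ shifts, position $t$ of $\pi_k(u^n)$ runs through every position of $u^n$ once. Summing over orbits gives (c). For a point-mass type, (c) is immediate. ∎

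### D. Completion of the Proof

Let $(R_0,R_1,R_2)$ lie in the right side of (2). Fix $\eta\in(0,1)$ and $E'\in(0,E)$, and set
$$\mathcal B=\{Q:D(Q\|P)\le E'\},\qquad v=\big(R_0+\eta\log m,\,R_1,\,R_2,\,(1-\eta)D_1,\,(1-\eta)D_2\big).\tag{4}$$
Choose $\delta$ with $\xi(\delta)\le\eta\min\{1,D_1,D_2\}$.

For $Q\in\mathcal B$, take a test channel provided by (2). Time-share it with the lossless channel $(W,\hat X,\hat Y)=(Z,X,Y)$, giving the latter weight $\eta$. The result satisfies $\Gamma\le v$, and by convexity its output marginals lie in $\mathcal O_1(Q)$ and $\mathcal O_2(Q)$.

If $Q$ is not a point mass, Lemma 1(b) completes this channel to a $\delta/2$-fit with exact simulators. At a point mass, use the lossless channel, for which $\Gamma=0$, with the simulators $X_1,Y_1$. Lemma 2 now gives exact simulators $\omega_1,\omega_2$, which we may regard as functions of $d$ symbols. For $n\ge d$, define
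$$\nu(\tau,a)=\big|\{z^n\in\mathcal T_\tau:\ \omega_1(z^d)=a\}\big|.\tag{5}$$
The laws of $d$ samples drawn with and without replacement from $n$ objects differ by at most $d^2/n$ in norm. Hence
$$\big\|\nu(\tau,\cdot)/|\mathcal T_\tau|-F_{\omega_1}(\tau)\big\|\le d^2/n,\tag{6}$$
and the table is matched for large $n$. The code of Lemma 3 satisfies
$$P_{\hat X_t}(a)=\sum_\tau\nu(\tau,a)P^{n\tau}=F_{\omega_1}(P)(a)=P_X(a),$$
and similarly for $\hat Y_t$. Excess distortion occurs only for types outside $\mathcal B$, so $\mathrm P_{\mathrm e}\le(n+1)^m\exp(-nE')$.

For a general blocklength $n'$, use the largest prime $n\le n'$ and send the remaining symbols losslessly in the common message. Those symbols have zero distortion and perfect perception. Since $n/n'\to1$, the asymptotic rates and exponent are unchanged.

A diagonal argument lets $E'\uparrow E$, and closure lets $\eta\downarrow0$. If $E=\infty$, take $E'$ so large that $\mathcal B=\mathcal P(\mathcal Z)$, which gives $\mathrm P_{\mathrm e}=0$. ∎

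## V. Conclusion

For finite-alphabet memoryless sources and positive distortion levels, we characterized the tradeoff between rates and reliability in the Gray–Wyner problem with perfect per-symbol perception. Deterministic codes do as well as codes with finite uniform seeds, and both are constrained by the conjugates of the source. For almost every source, this constraint takes effect for deterministic codes at perception tolerance $\exp(-\Theta(n^m))$. It remains to determine whether arithmetic also affects second-order rates, and whether the two constants in Theorem 2(ii) can be made arbitrarily close.

## Appendix A: Converse Proof

Take a sequence of codes as in Definition 2 and a distribution $Q$ with $D(Q\|P)<E$. Run the same codes on an i.i.d. $Q$ source. For $D(Q\|P)<E'<E$, the excess-distortion probability is now at most
$$\exp(nE')\,\mathrm P_{\mathrm e}+Q^n\Big\{\log\frac{Q^n(Z^n)}{P^n(Z^n)}>nE'\Big\},$$
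which tends to zero. The expected per-symbol distortions under $Q$ are therefore at most $D_i+o(1)$.

Put $W_t=(S_0,K,Z^{t-1})$. Under $Q$,
$$\log M_0\ge I(Z^n;S_0,K)=\sum_tI(Z_t;W_t),$$
$$\log M_1\ge I(Z^n;\hat X^n|S_0,K)=\sum_tI(Z_t;\hat X^n|W_t)\ge\sum_tI(X_t;\hat X_t|W_t),$$
and similarly for $M_2$. Let $T$ be an independent uniform time index, and put $W=(W_T,T)$. This gives a test channel with
$$\Gamma\le(R_0,R_1,R_2,D_1,D_2)+o(1),$$
whose output marginals are the time averages of the laws of $\hat X_t$ and $\hat Y_t$. Apply the support lemma and pass to a convergent subsequence.

If $\dagger\in\{\mathrm{nr},\mathrm{ur}\}$ and $\varepsilon=0$, each $\hat X_t$ and $\hat Y_t$ is an exact simulator. By Lemma 1(a), the limiting marginals lie in the closed convex sets $\mathcal O_1(Q)$ and $\mathcal O_2(Q)$. This proves the converse of Theorem 1.

For arbitrary seeds and $\varepsilon_n\to0$, the argument places the rates in $\mathcal R_{\rm RD}(Q)$. For $Q=P$, the limiting marginals are $P_X$ and $P_Y$, so the rates also lie in $\mathcal R_{\rm RDP}(P)$. Thus, for every $\dagger$,
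$$\mathcal R_\dagger(E,\varepsilon)\subseteq\mathcal R^+(E).\tag{7}$$

## Appendix B: Proof of Theorem 2

### A. Arbitrary Seeds

Let $(R_0,R_1,R_2)\in\mathcal R^+(E)$. Choose $\mathcal B,v,\delta$ as in Section IV-D, and require also $\delta<\min_zP(z)$. At $P$ and at the point masses, construct fits as before, with simulators $X_1,Y_1$.

At any other $Q\in\mathcal B$, time-share a test channel for $\mathcal R_{\rm RD}(Q)$ with the lossless channel, as before. Choose any deterministic simulators that complete it to a $\delta/2$-fit. These exist because the largest atom of $Q^d$ tends to zero as $d\to\infty$.

Lemma 2(b) gives $\omega_1$ such that $u=P_X-F_{\omega_1}(P)$ satisfies $\|u\|\le\delta$. In particular, $F_{\omega_1}(P)$ has full support. Let $\mathcal N$ be the set of $n$-types within $n^{-1/3}$ of $P$, and let $\beta_n\to1$ be the probability that the source type lies in $\mathcal N$. Modify (5) to
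$$\nu'(\tau,a)=\nu(\tau,a)+\mathbf 1\{\tau\in\mathcal N\}\,|\mathcal T_\tau|\,u(a)/\beta_n .$$
The row sums are unchanged, and
$$\sum_\tau\nu'(\tau,a)P^{n\tau}=P_X(a).\tag{8}$$
By (6), $\nu'(\tau,a)/|\mathcal T_\tau|\to P_X(a)>0$ uniformly on $\mathcal N$. So $\nu'$ is nonnegative for large $n$.

A real vector with integer sum is a convex combination of integer vectors with the same sum, each obtained by rounding the entries up or down. Hence $\nu'$ is the mean of a random table whose rows are such roundings. Every one of these tables has matching error at most $2\delta+o(1)$, and is therefore matched.

Let the seed select the tables for both branches, and apply Lemma 3. Perception is perfect by (8), and the decoders do not use the seed. The rest of Section IV-D applies unchanged. Together with (7), this proves (i).

### B. An Approximation Lemma

**Lemma 4.** Under Assumption 1, there is a constant $C_2$ with the following property. For every $L\ge1$ and $y\in[-1,1]$, some integer polynomial $f$ in $m-1$ variables satisfies
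$$s(f)\le C_2L^{1/m},\qquad |f(P)-y|\le\exp(-L).$$

*Proof.* Consider the polynomials of degree at most $d$ in each variable with coefficients in $\{0,\dots,2^d-1\}$. There are $\exp(d(d+1)^{m-1})$ of them, and their values at $P$ lie in $[0,(d+1)^{m-1}2^d]$.

For $d\ge d_0$, the pigeonhole principle gives a nonzero difference $f_d$ with $s(f_d)\le2md$ and $|f_d(P)|\le\exp(-d^m/2)$. By Assumption 1, the number $\ell_d=-\log|f_d(P)|$ satisfies
$$d^m/2\le\ell_d\le C_3d^m,\qquad C_3=C_1(2m)^m .$$

Put $C_4=C_3d_0^m$. Given an integer $j\ge0$, start with the remainder $x=j$. While $x\ge C_4$, choose $d=\lfloor(x/C_3)^{1/m}\rfloor$ and replace $x$ by $x-\ell_d$. At each step,
$$x/(2^{m+1}C_3)\le\ell_d\le x.$$
The remainders therefore decrease geometrically, and the chosen values of $d$ sum to $O(j^{1/m})$. Size is subadditive under multiplication. Thus the product $g_j$ of the chosen polynomials $f_d$ satisfies
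$$s(g_j)=O(j^{1/m}),\qquad\exp(-j)\le|g_j(P)|\le\exp(C_4-j).$$

Let $J=\lceil L+C_4\rceil$. Starting from $y$, subtract the nearest integer multiple $b_jg_j(P)$ of $g_j(P)$, successively for $j=0,\dots,J$. Before step $j$, the remainder has modulus at most $\exp(C_4-j)$. Hence $|b_j|\le\exp(C_4)+1$. The polynomial $f=\sum_jb_jg_j$ has error at most $\exp(-L)$ and size $O(J^{1/m}+\log J)=O(L^{1/m})$. ∎

### C. Tolerance above the Threshold

Continue from Appendix B-A, and fix one rounding $\nu''$ of $\nu'$. Write $H=H(P)>0$. Only rows in $\mathcal N$ were rounded, so the errors
$$y_a=P_X(a)-\sum_\tau\nu''(\tau,a)P^{n\tau}$$
sum to zero and satisfy $|y_a|\le\sum_{\tau\in\mathcal N}P^{n\tau}\le\exp(-n(H-o(1)))$.

Put $\alpha=H/(4+4\log m)<1/4$ and $\ell=\lfloor\alpha n\rfloor$. Choose a nonnegative integer vector $\kappa=(n-\ell)P+O(1)$ with sum $n-\ell$. Then $P^\kappa=\exp(-(n-\ell)H+O(1))\ge|y_a|$ for large $n$.

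Apply Lemma 4 to $y_a/P^\kappa$ with $L=(\ell/C_2)^m$. The resulting polynomial has size at most $\ell$. Make it homogeneous of degree $\ell$ using powers of $\sum_zq(z)$, and multiply it by $q^\kappa$. We obtain integers $b(\tau,a)$, vanishing unless $\tau\ge\kappa/n$, such that
$$\Big|\sum_\tau b(\tau,a)P^{n\tau}-y_a\Big|\le\exp(-L),\qquad|b(\tau,a)|\le(2m)^\ell\le\exp(nH/4).$$

Fix a letter $a_0$. For each $a\ne a_0$, add $b(\tau,a)$ to $\nu''(\tau,a)$ and subtract it from $\nu''(\tau,a_0)$. We check that the result is a matched table for large $n$.

Every affected type satisfies $\tau\ge\frac23P$. Concavity of entropy gives $H(\tau)\ge\frac23H$, so $|\mathcal T_\tau|\ge\exp(nH/2)$. The normalized entries thus change by $o(1)$, and the matching condition persists.

In the affected rows, the normalized entries are also bounded away from zero. On $\mathcal N$, they tend to $P_X(a)$. Off $\mathcal N$, by (6) and the nonnegativity of the coefficients of $F_{\omega_1}$, they are at least $(2/3)^dF_{\omega_1}(P)(a)-d^2/n$. Hence no entry becomes negative.

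Lemma 3 now gives a deterministic code with $\|P_{\hat X_t}-P_X\|\le2|\mathcal X|\exp(-L)$ for all $t$, and similarly for $\mathcal Y$. Take $c_1=\frac12(\alpha/C_2)^m$, which depends only on $P$. After the extension to a general blocklength $n'$, the perception error is at most $\exp(-c_1(n')^m)$ for large $n'$. Finishing as in Section IV-D and using (7) proves the first case of (ii).

### D. Tolerance below the Threshold

For a deterministic code, $P_{\hat X_t}(a)-P_X(a)$ is the value at $P$ of a sum of at most $2m^n$ monomials, each of degree at most $n$ and with coefficient $\pm1$. Eliminate the last coordinate using $\sum_zq(z)=1$. This gives an integer polynomial of size at most $(2+2\log m)n$.

Put $c_2=C_1(2+2\log m)^m+1$. By Assumption 1, a perception error of at most $\exp(-c_2n^m)$ forces this polynomial to be zero. The same applies to $\hat Y_t$, so $\mathcal R_{\rm nr}(E,\varepsilon)=\mathcal R_{\rm nr}(E,0)$.

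Assumption 1 also makes the first $m-1$ entries of $P$ algebraically independent. By Theorem 1, the region is $\mathcal R^-(E)$. ∎

## Appendix C: Proof of Corollary 1

The distortion constraint in $r(s)$ is equivalent to $\mathsf E[X\hat X]\ge s-\frac12$. Thus $r(s)=0$ exactly when $s\le\frac12$. At $s=1$, two uniform signs must disagree with probability at most $\frac14$, which gives $r(1)=1-H_b(\frac14)$.

For $\frac12\le s<s'\le1$, take an optimal pair for $s'$ and independently replace each component by 0 with probability $1-s/s'$. The marginals become $U_s$, and the mutual information does not increase. The correlation becomes $(s/s')^2(s'-\frac12)$. This exceeds $s-\frac12$, because $(x-\frac12)/x^2$ increases strictly on $(0,1]$. We may therefore mix in some of the independent coupling, and convexity gives $r(s)<r(s')$.

(a) The conjugates of $U_s$ are the distributions $U_{s'}$, where $s'\in[0,1]$ is a root of the minimal polynomial of $s$, or is arbitrary if $s$ is transcendental. When $R_0=0$, the variable $W$ is independent of $X$, so $I(X;\hat X|W)\ge I(X;\hat X)$. The conjugates therefore require exactly $R_1\ge r(s^*)$.

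Now let $Q$ be any other distribution. If 0 is available, the constant output 0 meets the distortion level at zero rate. If not, then $s$ is transcendental and $Q(0)=0$. A point mass needs zero rate. In the remaining case both signs are available, and flipping the sign with probability $\frac14$ gives distortion 1 at rate at most $r(1)=r(s^*)$. So these distributions impose no further constraint.

(b) Write $r=r(2/3)>0$. Every conjugate has uniform marginals. The letter 0 is available at every $Q$ in both branches, by (1) with $g=1$ and $h_z=3$. Thus only conjugates constrain the rates, and $(0,r,r)$ is always achievable.

If $\theta$ is transcendental, the uniform product distribution is a conjugate. Under it, $I(X,Y;W)\ge I(X;W)+I(Y;W)$. Hence
$$R_0+R_1+R_2\ge I(X;W,\hat X)+I(Y;W,\hat Y)\ge2r .$$

If $\theta$ is rational, the region is $\mathcal R_{\rm RDP}(P)$. Apply an optimal channel $V^*$ for $r$ independently to $X$ and $Y$, and put $W=(\hat X,\hat Y)$. The sum rate is $2r-I(\hat X;\hat Y)$. This is less than $2r$, because the indicators of $\hat X=a$ and $\hat Y=a$ have covariance $\theta\operatorname{Var}(V^*(a|X))$, which is positive for some $a$.

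Finally, generate $W=\hat X=\hat Y$ from $X$ by mixing $V^*$ with the identity channel, giving the latter weight $\eta$. The sum rate is at most $r+\eta\log3$. The two distortions are at most $1-\eta$ and $\theta(1-\eta)+\frac43(1-\theta)$, both of which are at most 1 when $\theta$ is near 1. Since the sum rate is always at least $r$, letting $\eta\downarrow0$ proves the stated limit. ∎
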